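# The Efficiency Limit of Planar Locomotion with Finsler Friction

Claude

*Autonomous unpublished manuscript*

## Abstract

Scales, spines and claws resist sliding by different amounts in different directions. Hatton, Salaman and Revzen model such contacts by Finsler metrics and derive the nonlinear motility map that results. They leave open how efficient these systems can be, which gaits are best, and what is gained from directional friction.

We address these questions for planar systems whose contacts carry fixed loads and share one strictly convex, differentiable Finsler law, with friction as the only cost. We give a formula for the supremum of speed at unit power over all bodies and all gaits. If the law has left–right symmetry, self-avoiding chains approach this limit as their number of links grows, using alternating bands of two sawtooth waves. When such a law is real-analytic or has finitely many optimal contact states, we determine exactly when a traveling wave can do as well. Among all laws with the same largest and smallest drag, linear drag has the lowest limit. Finally, the scallop theorem fails discontinuously. For every asymmetric law, however slight the asymmetry, the supremum over reciprocal gaits is at least one fifth of the limit, provided that arbitrarily many steerable feet and arbitrarily long strokes are allowed.

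## 1 Introduction

Gait optimization usually begins by fixing a body and a family of motions. It then cannot tell whether another body, or a motion outside the family, would do much better. To compare feet or skins, we need the best performance that a friction law permits.

Hatton, Salaman and Revzen (2025) provide a setting for this question. They replace the Riemannian drag metric of geometric mechanics with a Finsler metric, so that drag may be nonlinear and may differ between forward and backward sliding. They analyze displacement per cycle, and name efficiency, gait optimization and foot design as future work.

We treat these three problems in the plane, for contacts that share one law and carry fixed loads, counting only the power lost to friction. The main results are:

1. **An exact limit.** The supremum of speed at unit power is a number $\kappa$ that can be read from a single plane curve attached to the law (Theorem 1).
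2. **The best and worst feet.** For given extreme drag coefficients, linear drag minimizes $\kappa$, and laws with teardrop-shaped level sets approach the largest value. At a drag ratio of two, the corresponding Lighthill efficiencies are 8.6% and 50% (Theorem 2).
3. **Asymptotically optimal snake gaits.** If the law has left–right symmetry, a self-avoiding chain approaches $\kappa$ as its number of links grows. No other body does better (Theorem 3).

Two further results describe behavior that linear drag does not show:

1. **Traveling waves can be suboptimal.** We give a necessary and sufficient condition for this, for left–right symmetric laws that are real-analytic or have finitely many optimal states (Theorem 4). For the piecewise quadratic law of Hatton et al., it happens exactly when the lateral coefficient lies strictly between the forward and backward ones.
2. **Any asymmetry makes reciprocal gaits efficient.** With no bound on the number of steerable feet or on stroke length, the supremum over reciprocal gaits is zero for symmetric laws and at least $\kappa/5$ for all others (Theorem 5).

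The upper bound is a short consequence of force balance. Most of the work lies in approaching it with a finite, inextensible, self-avoiding body that balances force and torque at every instant and has no net rotation. The main text develops the results through examples, and the longer proofs are in the appendices.

### Related work

For linear drag, Pironneau and Katz (1974) and Lighthill (1975) identified the sawtooth as the optimal flagellar wave, and our formula returns Lighthill's value in that case. Lauga (2020) derived the optimality of traveling waves at long wavelength. Peng, Pak and Elfring (2016) and Phalak and Pendar (2024) obtained sawtooth optima for granular and Coulomb laws within the class of traveling waves. For finite bodies under linear drag, Dal Maso, DeSimone and Morandotti (2015) study the existence of optimal gaits, and Ramasamy and Hatton (2019), Alouges et al. (2019) and Gross et al. (2026) compute them.

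For directional Coulomb friction, Alben (2013) found retrograde waves, direct waves and ratcheting motions numerically. The cost of towing a body in its easiest direction gives a general bound on efficiency (Alben 2021), and under Coulomb friction concertina gaits approach that bound (Alben 2019). For the viscous laws considered here it cannot be approached. One-dimensional crawling is analyzed by Gidoni, Noselli and DeSimone (2014) and by Agostinelli, Alouges and DeSimone (2018). The scallop theorem is due to Purcell (1977), and Lauga (2007) showed that it breaks down continuously for given strokes as inertia is added.

Several of our tools are borrowed. The upper bound extends the observation that isotropic drag fixes the centroid (Becker, Koehler and Stone 2003), and its linear case is closely related to the inequality of Shisha and Mond (1967). Plotting output divided by input in the complex plane is the idea behind Mohr's circle and the scaled relative graph (Ryu, Hannah and Yin 2022). The snake gaits combine laminates (Ball and James 1987) with the corrugations of Nash (1954) and Kuiper (1955).

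## 2 Finsler Mechanics of Planar Locomotors

We identify the plane with $\mathbb C$ and write $\langle a,b\rangle=\operatorname{Re}(\bar ab)$.

### 2.1 Local physics

A *friction law* is a function $F:\mathbb C\to[0,\infty)$ that is positively homogeneous of degree one and positive away from zero, with $F^2$ continuously differentiable and strictly convex. A contact sliding with velocity $w$ in its own frame exerts the force
$$f(w)=\tfrac12\nabla F^2(w)$$
on the ground and dissipates the power $\langle f(w),w\rangle=F(w)^2$. The map $f$ is continuous, positively homogeneous and strictly monotone.

The law is *symmetric* if $F(-w)=F(w)$ for all $w$, and *asymmetric* otherwise. It is *bilateral* if $F(\bar w)=F(w)$, so that left and right are alike.

Let $h(\phi)=\max_{F(w)\le1}\langle w,e^{i\phi}\rangle$ be the support function of the unit ball. It is continuously differentiable, and the point of $\{F=1\}$ with outer normal $e^{i\phi}$ satisfies
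$$w=(h+ih')e^{i\phi},\qquad f(w)=e^{i\phi}/h.\tag{1}$$
Put $r=\min h$ and $R=\max h$. These are also the extremes of $|w|$ on $\{F=1\}$, so $R^{-2}$ and $r^{-2}$ are the smallest and largest drag coefficients.

**Example 1.** The basic planar law of Hatton et al. is
$$F(w)^2=c^{\pm}(\operatorname{Re}w)^2+c_y(\operatorname{Im}w)^2,$$
where the sign is that of $\operatorname{Re}w$ and $c^+\le c^-$. Its unit ball consists of two half-ellipses, and we call it the *seed law*. It is bilateral, and it is linear drag when $c^+=c^-$. □

### 2.2 Kinematics

A *locomotor* has contacts labeled by $s\in[0,1]$. Each has a position $X(s,t)$ and a unit heading $\tau(s,t)$. Positions and velocities are bounded, and the contacts are never all at one point. A discrete contact occupies an interval of labels proportional to its load. The world velocity, local velocity and world force of a contact are
$$v=X_t,\qquad w=\bar\tau v,\qquad p=\tau f(w).$$
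We use three classes of locomotor:

- A *walker* has $N$ equally loaded point feet whose relative positions and headings are all controlled.
- A *snake* is an inextensible curve with $\tau=X_s$. It is *self-avoiding* if $X(\cdot,t)$ is always injective.
- A *chain* is a snake made of $N$ equal straight links.

### 2.3 Power-minimizing constraints

As in the worked examples of Hatton et al., the powers of the contacts add:
$$P=\int_0^1F(w)^2\,ds.$$
A shape velocity determines $v$ up to a rigid field $\xi+i\omega X$, with $\xi\in\mathbb C$ and $\omega\in\mathbb R$. The motility map selects the unique choice that minimizes $P$. Equivalently, the motion is *balanced*:
$$\int p\,ds=0,\qquad\int\langle p,iX\rangle\,ds=0.\tag{2}$$

### 2.4 Gaits

A *gait* is a piecewise smooth cyclic change of shape. It is a *translation gait* if one cycle of the balanced motion translates the system by a vector $D$, with no net rotation. Its length and efficiency are
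$$L=\int\sqrt P\,dt,\qquad\mathcal E=|D|/L.$$
Neither depends on pacing, and $\mathcal E$ is the mean speed when the gait is run at unit power (Ramasamy and Hatton 2019). Towing at unit power gives speed at most $R$, so the Lighthill efficiency is $(\mathcal E/R)^2$.

## 3 The Efficiency Limit

### 3.1 A bound for every body

Define
$$\kappa=\min_{\mu\in\mathbb C}\ \max_{F(w)=1}|w-\mu f(w)|=\min_{\mu\in\mathbb C}\ \max_\phi\Bigl|h+ih'-\frac\mu h\Bigr|.\tag{3}$$
This number measures how far velocity is from being a fixed multiple of force. The squared maximum is strongly convex in $\mu$, so the minimizer is unique. From now on $\mu$ denotes this minimizer, and $z(w)=w-\mu f(w)$.

**Theorem 1.** *For every friction law, every translation gait of every locomotor has $\mathcal E\le\kappa$. The supremum of $\mathcal E$ over all walkers and their translation gaits equals $\kappa$.*

*Proof.* We have $v-\mu p=\tau z(w)$ and, by homogeneity, $|z(w)|\le\kappa F(w)$. Force balance therefore gives
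$$\Bigl|\int v\,ds\Bigr|=\Bigl|\int\tau z(w)\,ds\Bigr|\le\kappa\int F(w)\,ds\le\kappa\sqrt P.\tag{4}$$
Integration over a cycle yields $|D|\le\kappa L$. If $\kappa>0$, sharpness follows from Lemma 1 below and Lemmas 2 and 3 in Appendix A. ∎

### 3.2 The mobility curve

Dividing velocity by force gives a closed curve in the right half-plane, which we call the *mobility curve*:
$$\gamma(\phi)=w/f(w)=h^2+ihh'.$$
For a disk in the closed right half-plane, let $\rho_-^2$ and $\rho_+^2$ be the least and greatest real parts of its points, with $\rho_\pm\ge0$. Then
$$\kappa=\min\{\rho_+-\rho_-:\ \text{the disk contains }\gamma\}.\tag{5}$$

To see this, fix $\mu'\in\mathbb C$ and $K\ge0$. On $\{F=1\}$, the inequality $|w-\mu'f|\le K$ is equivalent to $|\gamma-\mu'|^2\le K^2\operatorname{Re}\gamma$. This describes a disk for which $\rho_\pm^2$ are the roots of $(x-\operatorname{Re}\mu')^2=K^2x$. Hence $\rho_+\rho_-=|\operatorname{Re}\mu'|$ and
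$$K^2=\rho_+^2+\rho_-^2-2\operatorname{Re}\mu'\ge(\rho_+-\rho_-)^2.$$
Conversely, every such disk arises with $\operatorname{Re}\mu'=\rho_+\rho_-$ and $K=\rho_+-\rho_-$.

**Example 2.** For the seed law,
$$\gamma=\tfrac12\Bigl(\frac1{c^\pm}+\frac1{c_y}\Bigr)+\tfrac12\Bigl(\frac1{c^\pm}-\frac1{c_y}\Bigr)e^{-2i\phi}.$$
The curve consists of two circles, whose diameters join $1/c_y$ to $1/c^+$ and to $1/c^-$. Let $c_{\min}$ and $c_{\max}$ be the extremes of the three coefficients. Both circles lie in the disk with diameter $[1/c_{\max},1/c_{\min}]$, so
$$\kappa=c_{\min}^{-1/2}-c_{\max}^{-1/2}.$$
The two-block crawler of Hatton et al. has $c^+=c$ and $c^-=4c$, and its efficiency is $3/\sqrt{40c}$. If $c\le c_y\le4c$, this is 95% of the limit for any body. □

### 3.3 Optimal contact states

By (5), $\kappa=0$ only for isotropic drag, which we exclude from now on.

A *state* is a pair $(\tau,w)$, with associated $v=\tau w$ and $p=\tau f(w)$. It is *optimal* if $F(w)=1$ and $\tau z(w)=\kappa$. A *pattern of speed $U>0$* is a finite list of states, with positive weights $m_j$ summing to one, such that
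$$\sum m_jp_j=0,\qquad\sum m_jF(w_j)^2=1,\qquad\sum m_jv_j=U.$$
A pattern says what fraction of the contacts should be in each state. It ignores torque and the linkage between contacts.

**Lemma 1.** *There is a pattern of speed $\kappa$ made of at most three optimal states.*

*Proof.* We use the standard optimality argument for best uniform approximation. Consider the compact set of values $f(w)\overline{z(w)}$ at points where $F(w)=1$ and $|z(w)|=\kappa$. If zero were outside its convex hull, some $d\in\mathbb C$ would satisfy $\langle z,d\,f\rangle>0$ at all these points. Moving $\mu$ slightly in the direction $d$ would then lower the maximum in (3).

Carathéodory's theorem therefore gives a convex combination $\sum m_jf(w_j)\overline{z(w_j)}=0$ with at most three terms. Put $\tau_j=\overline{z(w_j)}/\kappa$. Then $\sum m_jp_j=0$ and $v_j=\kappa+\mu p_j$, so the speed is $\kappa$. ∎

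For a bilateral law, uniqueness makes $\mu$ real. It follows that
$$\kappa^2=\max_\phi\bigl[h'^2+(h-\mu/h)^2\bigr],\qquad\operatorname{Re}p=\frac{1-\mu/h^2}{\kappa}\ \text{ in optimal states}.\tag{6}$$
In particular, $\kappa\ge\max|h'|$, with equality if some optimal state has $\operatorname{Re}p=0$. Lemma 1 provides an optimal state with $\operatorname{Re}p\le0$, so also $\mu\ge r^2>0$.

### 3.4 The best and worst feet

**Theorem 2.** *Every friction law satisfies*
$$R-r\le\kappa\le\sqrt{R^2-r^2}.$$
*Linear drag attains the lower bound. For any $0<r<R$, there are bilateral laws whose extreme radii tend to $r$ and $R$ and whose limits $\kappa$ tend to the upper bound.*

*Proof.* The real part of $\gamma$ ranges over $[r^2,R^2]$, so (5) gives the lower bound. Example 2 shows equality for linear drag. For the upper bound, on $\{F=1\}$ we have
$$|w-r^2f|^2=|w|^2-2r^2+r^4/h^2\le R^2-r^2.$$

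The convex hull of the disk of radius $r$ and the point $R$ is a teardrop with support function $\max(r,R\cos\phi)$. This function has Lipschitz constant $\sqrt{R^2-r^2}$. Convolving it with a narrow even kernel and adding a small positive constant gives support functions of smooth bilateral laws. They converge uniformly, so $\liminf\max|h'|\ge\sqrt{R^2-r^2}$. Now apply (6). ∎

The same argument works for the symmetric shape with support function $\max(r,R|\cos\phi|)$. At a given drag ratio, the highest limits thus require nonlinearity but not asymmetry. Section 5 identifies a benefit that does require asymmetry.

## 4 Optimal Gaits for Snakes

A walker can put each foot into any state. A snake cannot, because its headings and velocities are the two partial derivatives of one map. Throughout this section the law is bilateral.

### 4.1 Sawtooth waves

For a state with nonreal heading $\tau_j$, put
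$$a_j=\operatorname{Re}\tau_j,\qquad U_j=\operatorname{Re}v_j,\qquad V_j=-\operatorname{Im}v_j/\operatorname{Im}\tau_j.$$
The state and its complex conjugate both satisfy
$$v_j-U_j=-V_j(\tau_j-a_j).\tag{7}$$
They can therefore form the two slopes of a sawtooth whose corners run along the body at speed $V_j$.

A *mirror pattern* consists of one or two states, with each weight $m_j$ split equally between the state and its conjugate. Its force condition is $\sum m_j\operatorname{Re}p_j=0$. We call it *regular* if $0<|a_j|<1$, if $a=\sum m_ja_j$ is nonzero, and if $a_1\ne a_2$ when there are two states.

**Example 3.** Take $\phi\notin\frac\pi2\mathbb Z$ with $h'(\phi)>0$, let $w$ be as in (1), and put $\tau=-ie^{-i\phi}$. Then $p=-i/h$ and $v=h'-ih$. This state gives a regular mirror pattern of speed $h'(\phi)$. Its crests move relative to the body with velocity $aV_1=h\tan\phi$. Since $h'$ is odd, the speeds of these patterns have supremum $\max|h'|$. □

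### 4.2 Alternating bands

In a single sawtooth, no contact pushes along the direction of travel. With two states, one sawtooth can supply thrust while the other is pushed along. Put $V_0=-(U_1-U_2)/(a_1-a_2)$, so that
$$U_j-U=-V_0(a_j-a).\tag{8}$$
Bands of the two sawteeth are then compatible if their boundaries run along the body at speed $V_0$.

We implement this with the tangent angle
$$\theta(s,t)=k(as+Ut)+\vartheta(u)+\sum_{j=1}^2\beta_j(u)\,q\bigl(n(s-V_jt)\bigr),\qquad u=M(s-V_0t).\tag{9}$$
Here $q$ is a smoothed square wave, $\beta_j$ is the amplitude in band $j$, and $1\ll M\ll n$. The function $\vartheta$ folds back any band whose contacts should face away from the direction of travel. The small curvature parameter $k$ is chosen to cancel the net rotation.

**Theorem 3.** *For every bilateral law, the supremum of $\mathcal E$ over self-avoiding translation gaits of the $N$-link chain tends to $\kappa$ as $N\to\infty$. The limit is approached by gaits whose link angles sample a function of the form (9).*

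The proof is in Appendix B.

### 4.3 When one wave is enough

A *traveling wave* is a snake motion $X(s,t)=g(t)\Gamma(s-\sigma(t))$, where $g(t)$ is a rigid motion and $\Gamma$ is a fixed unit-speed curve. The profile, the wavelength and the pacing $\sigma$ are arbitrary. Let $\kappa_{\rm wave}$ be the supremum of $\mathcal E$ over translation gaits of this kind.

**Theorem 4.** *Every bilateral law satisfies $\max|h'|\le\kappa_{\rm wave}\le\kappa$. If the law has finitely many optimal states, or if $h$ is real-analytic, then*
$$\kappa_{\rm wave}=\kappa\quad\text{if and only if}\quad\kappa=\max|h'|.$$

The proof is in Appendix C.

**Example 4.** On each half of the seed law, the largest value of $|h'|$ is $|(c^\pm)^{-1/2}-c_y^{-1/2}|$. Where $h'>0$, the sign of $\tan\phi$ is that of $c^\pm-c_y$. Examples 2 and 3 and Theorems 3 and 4 now give a complete phase diagram.

| Lateral coefficient | Gaits that approach $\kappa$ | Can traveling waves do so? |
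|---|---|---|
| $c_y\ge c^-$ | Sawtooth running against the direction of travel | Yes |
| $c^+<c_y<c^-$ | Alternating bands on a nearly straight body | No |
| $c_y\le c^+$ | Sawtooth running with the direction of travel | Yes |

In the middle case the mobility curve touches the optimal circle at only two points. The optimal states are $(\tau,w)=(1,R)$ and $(1,-r)$, with weights in the ratio $R:r$. Gliding bands alternate with anchoring bands, and the amplitudes $\beta_j$ can be arbitrarily small. The three regimes parallel those that Alben (2013) found numerically for Coulomb friction. □

**Example 5.** Let the unit ball be an off-center disk, so that $h=1+\epsilon\cos\phi$ with $0<\epsilon<1$. With $1-\epsilon^2$ in place of $\mu$, the bracket in (6) is a convex function of $h$ that equals $4\epsilon^2$ at both endpoints. Hence $\kappa=R-r=2\epsilon$, whereas $\max|h'|=\epsilon$. Traveling waves are suboptimal for every $\epsilon$, and two bands give twice the speed of the best single-sawtooth pattern. □

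**Example 6.** With its mirror axis along the body, the trilateral law of Hatton et al. is $F(w)=|w|\,g$, where $g=9-\cos(3\arg w)$. On $\{F=1\}$,
$$|z|^2=g^{-2}-2\mu+\mu^2|f|^2,\qquad|f|^2=g^2+9-9(g-9)^2.$$
Because $\mu\ge r^2=1/100$, the function $|z|^2$ is strictly concave in $g\in[8,10]$. All optimal states thus share one value of $g$, and hence one value of $\operatorname{Re}p$, which must be zero. A single wave approaches the limit. The Lighthill efficiency is about 8.3%, compared with 4% for linear drag with the same extreme coefficients. □

## 5 Reciprocal Gaits

A gait is *reciprocal* if, from a suitable starting phase, it follows a path in shape space and returns along the same path. One actuator moving back and forth can drive such a gait through a suitable transmission.

Let $\kappa_{\rm rec}$ be the supremum of $\mathcal E$ over reciprocal translation gaits of walkers. We measure asymmetry by $\lambda=\max_{w\ne0}F(-w)/F(w)$, which equals one exactly for symmetric laws.

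**Theorem 5.** *If the law is symmetric, then $\kappa_{\rm rec}=0$. If it is asymmetric, then*
$$\kappa_{\rm rec}\ge\max\Bigl(\frac15,\frac1{1+\lambda}\Bigr)\kappa.$$
*If it is asymmetric and bilateral, the supremum over reciprocal translation gaits of self-avoiding chains is at least $\kappa/(1+\lambda)$. In these suprema the number of feet or links and the stroke length are unrestricted.*

The first statement is the scallop theorem. The rest is proved in Appendix D.

The mechanism is that even a slight asymmetry lets the system turn by reciprocal motion at a finite cost. It can therefore travel with an efficient gait, turn, and undo its shape changes without undoing its progress. Over a long stroke the cost of turning is negligible. The result is consistent with continuous dependence on the law for each fixed stroke, because weaker asymmetry calls for longer strokes.

## 6 Conclusion

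For planar contacts with fixed loads and a common Finsler law, the best possible speed at unit power is given by the circle construction (5). Bilateral snakes approach it, although they may need two waves to do so. Nonlinearity can raise the limit at a given drag ratio, and asymmetry makes a fixed fraction of it available to reciprocating walkers.

Our constructions use many joints or feet and fast shape changes. We have not charged for internal dissipation, allowed weight shifting, or found the rate of convergence in Theorem 3. The limit for snakes without bilateral symmetry and the best constant in Theorem 5 remain open.

## Appendix A. From Patterns to Gaits

Let $Z_k(x)=\int_0^xe^{ik\sigma}d\sigma$ be the arc of curvature $k$. A *trial motion* obeys the kinematics but need not be balanced. It depends smoothly on time and on a parameter $k\in[-1,1]$.

**Definition (Realization).** A sequence of trial motions *realizes* a pattern if there is a real $a$, with $0<|a|\le1$, for which the following hold. Here $x=as+Ut$, and all bounds and limits are uniform in $s,t\in[0,1]$ and in $k$.

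- **(R1)** $X(s,t+1)=Z_k(U)+e^{ikU}X(s,t)$ and $\tau(s,t+1)=e^{ikU}\tau(s,t)$.
- **(R2)** $X-Z_k(x)\to0$, and $X_t$ is bounded along the sequence.
- **(R3)** For every continuous function $\Psi$,
$$\int_0^s\Psi(e^{-ikx}\tau,e^{-ikx}X_t)\,ds'\to s\sum m_j\Psi(\tau_j,v_j).$$

**Lemma 2.** *Suppose that a sequence of trial motions realizes a pattern of speed $U$.*

*(a) Given bounded velocity fields on these configurations whose net force and torque tend to zero uniformly, the rigid fields that balance them tend to zero uniformly.*

*(b) Far enough along the sequence there are values of $k$, tending to zero, for which the shape change is a translation gait. These gaits have $|D|\to U$ and $\limsup L\le1$.*

*Proof.* (a) Let $B$ bound the velocities and fix $\rho>0$. Strict monotonicity and compactness give
$$d=\min_{|w|\le B,\ |y|=\rho}\rho^{-1}\langle f(w+y)-f(w),y\rangle>0.$$
Monotonicity along rays then gives $\langle f(w+y)-f(w),y\rangle\ge d(|y|-\rho)$ for all $y$ and all $|w|\le B$.

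Let $\zeta=\xi+i\omega X$ be the balancing field, and let $p$ be the force before it is added. Taking $y=\bar\tau\zeta$ and using (2), we obtain
$$d\Bigl(\int|\zeta|\,ds-\rho\Bigr)\le-\int\langle p,\zeta\rangle\,ds=o(1)(|\xi|+|\omega|).$$
The arcs $s\mapsto Z_k(x)$ form a compact family of nonconstant curves. By (R2), eventually $\int|\zeta|\,ds\ge d_0(|\xi|+|\omega|)$, with $d_0>0$ independent of $\rho$. Thus $\limsup(|\xi|+|\omega|)\le\rho/d_0$, and $\rho$ is arbitrary.

(b) Apply (R3) to $\Psi(\tau,v)=\tau f(\bar\tau v)$. The primitive in $s$ of $e^{-ikx}p$ tends to zero. Integration by parts and (R2) show that the net force and torque tend to zero, so (a) applies to $X_t$. The correction $(\xi,\omega)$ is continuous in $(t,k)$, being the unique minimizer of a continuous coercive family.

The balanced motion is $e^{i\psi(t)}X+X_0(t)$, where $\dot\psi=\omega$, $\dot X_0=e^{i\psi}\xi$ and $\psi(0)=X_0(0)=0$. By (R1), its net rotation is $kU+\int_0^1\omega\,dt$. This eventually has opposite signs at $k=\pm1$. It therefore vanishes at some $k$, and $|k|\le\sup|\omega|/U\to0$.

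At that value $|D|=|Z_k(U)|+o(1)\to U$. Balancing can only lower the power, and the trial power tends to one by (R3). ∎

In the constructions below, the arguments of $\Psi$ stay in a fixed compact set. It is then enough to check (R3) for countably many $\Psi$, so iterated limits can be replaced by a diagonal sequence.

**Lemma 3.** *Every pattern is realized by walkers with $N=n^2$ distinct feet, as $n\to\infty$.*

*Proof.* Fix $\delta>0$. Choose a smooth 1-periodic unit heading $\tau_*(u)$ and velocity $v_*(u)$, bounded independently of $\delta$, that equal $(\tau_j,v_j)$ on disjoint intervals of length at least $m_j-\delta$. Add a constant of size $O(\delta)$ to $v_*$ so that its mean is $U$. Let $E$ be the zero-mean periodic primitive of $v_*-U$.

For foot $l$, put $x_l=l/N+Ut$ and $u_l=N^2t+l/n$, and set
$$X=Z_k(x_l)+N^{-2}e^{ikx_l}E(u_l),\qquad\tau=e^{ikx_l}\tau_*(u_l).$$
For large $n$ the feet are distinct, and $X_t=e^{ikx_l}v_*(u_l)+O(N^{-2})$. Conditions (R1) and (R2) hold with $a=1$. Any $n$ consecutive feet sample one period of $u$ evenly. Riemann sums therefore give (R3) as $n\to\infty$ and then $\delta\to0$. ∎

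## Appendix B. Construction of the Snake Gaits

The law is bilateral in this appendix and the next.

**Lemma 4.** *There are regular mirror patterns with speeds arbitrarily close to $\kappa$.*

*Proof.* By Lemma 1, either there are optimal states with $\operatorname{Re}p_1>0>\operatorname{Re}p_2$, or there is one with $\operatorname{Re}p=0$. In the second case take two copies of that state.

Keep $w_1,w_2$ fixed, write $f_j=f(w_j)$, and vary the headings $\tau_j=e^{i\theta_j}$. In both cases the original pair of angles lies in the closure of the open set where $\operatorname{Re}p_1>0>\operatorname{Re}p_2$. On this set, choose the weights that make $\sum m_j\operatorname{Re}p_j=0$. Since $\mu$ is real, the speed is $\sum m_j\operatorname{Re}(\tau_jz(w_j))$, which tends to $\kappa$ at the original pair.

The number $a$ is a positive multiple of
$$\cos\theta_2\operatorname{Re}(e^{i\theta_1}f_1)-\cos\theta_1\operatorname{Re}(e^{i\theta_2}f_2).$$
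This trigonometric polynomial vanishes identically only if $f_1=f_2$ is real. Injectivity of $f$ and bilateral symmetry would then make $w_1=w_2$ real. The two original states would coincide and have a real nonzero $p$, contrary to their choice.

Hence $a\ne0$ on a dense open set of angles. The other regularity conditions also hold on dense open sets. ∎

**Lemma 5.** *Let $G(s,t,\varphi)$ be smooth, and 1-periodic with zero mean in $\varphi$. Then $G(s,t,n(s-Vt))$ has a primitive $W$ in $s$ such that, on compact sets,*
$$W=O(1/n),\qquad W_t=-VG+O(1/n).$$
*If $nV$ is an integer and $G(s,t+1,\varphi)=e^{ikU}G(s,t,\varphi)$, then $W(s,t+1)=e^{ikU}W(s,t)$.*

*Proof.* Let $G^{(1)}$ and $G^{(2)}$ be the successive zero-mean primitives of $G$ in $\varphi$. Set
$$W=n^{-1}G^{(1)}-n^{-2}\partial_sG^{(2)}+n^{-2}\int_0^s\partial_s^2G^{(2)}\,ds'.$$
The partial derivatives are taken at fixed $\varphi$ and then evaluated along $\varphi=n(s-Vt)$. All the assertions follow directly from this formula and its derivatives. ∎

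**Lemma 6.** *Every regular mirror pattern is realized by smooth self-avoiding snakes, and by self-avoiding $N$-link chains as $N\to\infty$. For a pattern with one state, the smooth snakes can be taken to be traveling waves.*

*Proof.* **Choice of functions.** Fix a small $\delta>0$. Replace $V_0,V_1,V_2$ by rational numbers within $\delta$ of them. Take positive integers $M,n$ for which $MV_0$, $nV_1$ and $nV_2$ are integers.

Choose smooth 1-periodic functions as follows.

- The function $q$ satisfies $|q|\le1$ and $q(\varphi+\frac12)=-q(\varphi)$. It equals $\pm1$ outside a fraction $\delta$ of each period.
- The functions $\beta_1,\beta_2$ have disjoint supports and satisfy $0\le\beta_j\le\arccos|a_j|<\pi/2$. On an interval $I_j$ of length at least $m_j-\delta$, we have $\beta_j=\arccos|a_j|$.
- The function $\vartheta$ takes values in $[0,\pi]$. On $I_j$ it equals $0$ if $a_j>0$ and $\pi$ if $a_j<0$.

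Define $\theta$ by (9) and put $\tau=e^{i\theta}$. For one state, take $\vartheta$ and $\beta_1$ constant, with $\beta_2=0$ and $V_0=V_2=0$. In that case $\theta$ is a function of $s-V_1t$ plus a function of time, so the motion is a traveling wave.

**Positions and velocities.** Write $\varphi_j=n(s-V_jt)$ and set
$$A(u)=e^{i\vartheta}\int_0^1\cos\bigl((\beta_1+\beta_2)q\bigr)\,d\varphi,\qquad G_j(u,\varphi)=e^{i\vartheta}\Bigl(e^{i\beta_jq(\varphi)}-\int_0^1e^{i\beta_jq}\Bigr).$$
On $I_j$ we have $A=a_j+O(\delta)$, so the mean of $A$ is $A_0=a+O(\delta)\ne0$. The disjoint supports and the antisymmetry of $q$ give
$$\tau=e^{ikx}\bigl[A_0+(A(u)-A_0)+G_1(u,\varphi_1)+G_2(u,\varphi_2)\bigr].$$

We integrate each term in $s$. For the first, use
$$Z_k(x)+(A_0-a)\int_0^se^{ikx}\,ds'.$$
For the second, use Lemma 5 with frequency $M$. For the last two, use it with frequency $n$, holding $M$ fixed. The sum $X$ satisfies $X_s=\tau$ exactly, and it satisfies (R1). Moreover,
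$$X=Z_k(x)+\text{error},\qquad X_t=e^{ikx}\Bigl[U-V_0(A-A_0)-\sum_jV_jG_j\Bigr]+\text{error},\tag{10}$$
where both errors are $O(\delta)+O_\delta(1/M)+O_{\delta,M}(1/n)$. We take $n\to\infty$, then $M\to\infty$, then $\delta\to0$. The bracket in (10) is bounded independently of these parameters, which gives (R2).

**Distribution of states.** Suppose that $u\in I_j$ and $q(\varphi_j)=\pm1$. Then $e^{-ikx}\tau$ is $\tau_j$ for one sign and $\bar\tau_j$ for the other. By (7) and (8), the bracket in (10) is correspondingly $v_j+O(\delta)$ or $\bar v_j+O(\delta)$.

At each $u$, these quantities depend on at most one of the fast phases. Periodic averaging, first in that phase and then in $u$, assigns weight $m_j/2+O(\delta)$ to each of the two states. The remaining weight is $O(\delta)$. This proves (R3).

**Self-avoidance.** Put $y(u)=\int_0^uA$. The function $A$ never vanishes and has nonnegative imaginary part. If $y(u)=y(u')$ with $u\ne u'$, then $A$ is real between these points, and so has one sign there. This is impossible, so $y$ is injective.

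The ratio $|y(u)-y(u')|/|u-u'|$ extends continuously and positively to the diagonal. It is invariant under simultaneous integer shifts and tends to $|A_0|$ at large separation. It is therefore at least $2d$ for some $d=d(\delta)>0$.

Let $Y$ be the curve obtained by omitting the two $G_j$ terms from $X$, so that $Y_s=e^{ikx}A(u)$. For $|s-s'|\le d$, freezing the factor $e^{ikx}$ gives
$$|Y(s)-Y(s')|\ge2d|s-s'|-|s-s'|^2\ge d|s-s'|.$$
For $|s-s'|\ge d$, we have $Y(s)-Y(s')=A_0\int_{s'}^se^{ikx}+O_\delta(1/M)$, and the integral has modulus at least $d/2$. Thus $Y$ is injective for all $t$ and $k$ once $M$ is large.

Fix such an $M$. The angle $\theta$ differs from $kx+\vartheta(u)$ by at most $\max_j\arccos|a_j|<\pi/2$. Hence there is an $\ell>0$, independent of $n$, such that on each interval of length $\ell$ all tangents have a uniformly positive component in one direction. So $X$ is injective on these intervals. Points whose labels differ by at least $\ell$ stay uniformly apart for large $n$, because $X\to Y$ uniformly.

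**Chains.** Fix $\delta,M,n$. Give link $l$ the angle $\theta(l/N,t)$, and start the chain at $X(0,t)$. As $N\to\infty$, its positions, headings and velocities converge uniformly to those of the smooth snake, and (R1) holds exactly. Both parts of the last injectivity argument survive this approximation. A diagonal choice of $\delta,M,n$ completes the proof. ∎

*Proof of Theorem 3.* Lemmas 4, 6 and 2 give self-avoiding translation gaits with efficiency arbitrarily close to $\kappa$ for all sufficiently large $N$. Theorem 1 gives the matching upper bound. ∎

## Appendix C. The Obstruction to Traveling Waves

*Proof of Theorem 4.* Example 3 and Lemmas 6 and 2 give $\kappa_{\rm wave}\ge\max|h'|$, and Theorem 1 gives $\kappa_{\rm wave}\le\kappa$. By (6), it remains to show that $\kappa_{\rm wave}=\kappa$ forces some optimal state to have $\operatorname{Re}p=0$.

If $h$ is analytic and there are infinitely many optimal states, then $|z|=\kappa$ on the whole unit curve. The optimal states form a connected set, and Lemma 1 gives one with $\operatorname{Re}p=0$. We may therefore assume that there are finitely many.

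**A limiting distribution.** Take traveling waves with $\mathcal E\to\kappa$. We can select one instant from each, rescale time and rotate the plane so that $P=1$ and $\int v\,ds\to\kappa$. By (4), $\int F(w)\,ds\to1$, and hence $F(w)\to1$ in $L^2$.

Along a subsequence, the distributions of $(\tau,w)$ converge to a probability measure $\nu$, against all continuous functions of at most quadratic growth. This measure is carried by $\{F=1\}$ and satisfies $\int\tau z\,d\nu=\kappa$. It is therefore carried by the optimal states. Also $\int p\,d\nu=0$.

At the selected instants $v=\zeta-V\tau$, where $\zeta=\xi+i\omega X$ is rigid and $V$ is the wave speed. Balance gives
$$1=\int\langle p,v\rangle\,ds=-V\int\langle p,\tau\rangle\,ds.$$
Thus $|V|$ is bounded below, and we may assume that $1/V\to\epsilon\in\mathbb R$.

**A quantity that separates the states.** Put $y=w-\kappa\bar\tau/2$. In an optimal state,
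$$y=\tfrac12\bigl(w+\mu f(w)\bigr),\qquad|y|^2=\kappa^2/4+\mu.$$
Since $\mu>0$, the map $w\mapsto w+\mu f(w)$ is injective. It also commutes with conjugation. Hence $\operatorname{Re}y$ determines an optimal state up to conjugation.

Along the snake, $\zeta-\kappa/2=\tau(y+V)$ and $\zeta_s=i\omega\tau$. The function
$$Q=\frac{|\zeta-\kappa/2|^2-V^2}{2V}=\operatorname{Re}y+\frac{|y|^2}{2V}$$
is therefore Lipschitz in $s$, with $Q_s=(\omega/V)\operatorname{Im}y$. Its distribution converges to that of $Q_*=\operatorname{Re}y+\epsilon|y|^2/2$ under $\nu$. We claim that $Q_*$ is constant on the support of $\nu$. After passing to a further subsequence, there are two cases.

*Case 1: $\omega/V$ is bounded.* Then $Q$ is bounded in $L^1$ and $Q_s$ is bounded in $L^2$. A subsequence converges uniformly to a continuous function on $[0,1]$. Its distribution has finite support, so it is constant.

*Case 2: $|\omega/V|\to\infty$.* The function $\tau(1+y/V)$ equals $(\zeta-\kappa/2)/V$, so its derivative in $s$ is $i(\omega/V)\tau$. Compose it with a smooth, compactly supported real function $\chi$, integrate the derivative over $[0,1]$, and divide by $\omega/V$. In the limit,
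$$\int\bigl\langle\nabla\chi(\tau(1+\epsilon y)),\,i\tau\bigr\rangle\,d\nu=0.$$
The gradient can be prescribed independently at finitely many points. Thus $\tau$ has zero $\nu$-integral on each level set of $\tau(1+\epsilon y)$.

This is impossible if $\epsilon=0$, so $V$ has a finite limit $V_*$. On states put $\zeta_*=v+V_*\tau$, which has those same level sets. It follows that $\int\langle\tau,\zeta_*-\kappa\rangle\,d\nu=0$. Balance against the rigid field $\zeta-\kappa$ gives $\int\langle p,\zeta_*-\kappa\rangle\,d\nu=0$. In optimal states $\zeta_*-\kappa=\mu p+V_*\tau$, so
$$\int|\zeta_*-\kappa|^2\,d\nu=0.$$
Again $Q_*$ is constant.

In both cases $\nu$ is carried by one state and its conjugate. These have the same value of $\operatorname{Re}p$, and force balance makes that value zero. ∎

## Appendix D. Construction of the Reciprocal Gaits

For a pattern, define the *reversal cost* $\Lambda\ge0$ by
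$$\Lambda^2=\min_{b\in\mathbb C}\sum m_jF\bigl(\bar\tau_j(b-v_j)\bigr)^2.$$
We call the minimizer $b$ the *offset*. It is the unique value for which the forces at the velocities $b-v_j$ have zero weighted sum. Trying $b=0$ shows that $\Lambda\le\lambda$.

We also need a family of two-state patterns. Choose angles with $h_1=h(\phi_1)>h_2=h(\phi_2)$, and give equal weights to the states
$$f(w_j)=e^{i\phi_j},\qquad\tau_1=e^{-i\phi_1},\qquad\tau_2=-e^{-i\phi_2}.$$
Then $p_1=1=-p_2$ and $F(w_j)=h_j$, so $\operatorname{Re}v_1=h_1^2$ and $\operatorname{Re}v_2=-h_2^2$. After scaling and rotation, these states form a pattern of speed
$$U\ge\frac{h_1^2-h_2^2}{\sqrt{2(h_1^2+h_2^2)}}\ge\frac{h_1-h_2}{\sqrt2}.\tag{11}$$
If $\phi_2=\phi_1+\pi$, the headings agree and we call the pattern a *shuffle*. Reversal exchanges its two states, so its offset is $2U$. Every asymmetric law has a shuffle.

**Lemma 7.** *Let the law be asymmetric. Consider a walker with $N$ distinct feet, where $N$ is a sufficiently large square, or, for a bilateral law, a self-avoiding chain with $N$ sufficiently large. From each shape there is a family of out-and-back gaits, of bounded length, whose net rotations take every value modulo $2\pi$.*

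*Proof.* We first find a realizable pattern with real offset $b\ne0$. For walkers, take a shuffle.

For chains, suppose that $f(w)$ and $f(-w)$ were always parallel. The gradient of $\log(F(w)/F(-w))$ would be parallel to $f(w)$ and, by homogeneity, orthogonal to $w$. It would therefore vanish, making $F$ symmetric. So the two forces are not parallel for some $w$.

After replacing $w$ by $-w$ if necessary, $f(w)$ is also not parallel to $w$. Scaling, perturbing and possibly conjugating $w$, we obtain a state as in Example 3 with $\operatorname{Re}(\tau f(-w))\ne0$. The offset of its mirror pattern is real by symmetry, and it is nonzero because $b=0$ does not balance the forces.

Now realize the pattern, and set $k=1$ and $t=0$. The rigid field $b(1+iX)$ has angular velocity $b$ and converges to $be^{ix}$. By (R3), both $X_t$ and $b(1+iX)-X_t$ have net force and torque tending to zero. By Lemma 2(a), the balanced velocities for this shape velocity and its negative sum to a rigid field with angular velocity $b+o(1)$.

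Fix $N$ large enough that this is nonzero. An out-and-back stroke of amplitude $\epsilon$ in this shape direction has a net rotation that is continuous in $\epsilon$, vanishes at $\epsilon=0$, and is nonzero for small $\epsilon>0$. A fixed large number of repetitions therefore produces every angle as $\epsilon$ varies.

Finally, join the given shape to this one by a fixed path, and return along that path. This adds a constant to the rotation. The path exists for walkers because configurations of distinct points in the plane form a connected open set. For chains we use the theorem of Connelly, Demaine and Rote (2003): every simple planar polygonal arc can be straightened continuously while keeping its edge lengths and remaining simple. Self-avoiding shapes therefore also form a connected open set. ∎

We call these gaits *turns*. By (4), they move the centroid a bounded distance.

**Lemma 8.** *Let the law be asymmetric. For any pattern, the supremum of $\mathcal E$ over reciprocal translation gaits of walkers is at least $U/(1+\Lambda)$. The same holds for self-avoiding chains if the law is bilateral and the pattern is a regular mirror pattern. For a shuffle, the bound for walkers improves to $U$.*

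*Proof.* Take a gait from Lemma 2(b), with displacement $D$ and length $L$. Let $L^-$ be the length of the reversed gait. Comparing with the velocity field $b-X_t$, and using (R3) and $k\to0$, we find $\limsup L^-\le\Lambda$.

Run the gait $K$ times, turn, run the reversed gait $K$ times, and turn again. Choose the first turn so that the reversed runs move the centroid by a nonnegative multiple of $D$. Choose the second to cancel the net rotation. Read from the midpoint of the second turn, this cycle retraces itself, so it is a reciprocal translation gait. Its efficiency is at least
$$\frac{K|D|-O(1)}{K(L+L^-)+O(1)}.$$
Let $K\to\infty$ and then $N\to\infty$.

For a shuffle, place an even number of feet, all with the common heading, on a line parallel to $p_1$. Give half of them velocity $v_1$ and half $v_2$. Force and torque vanish. They still vanish when the two velocities are exchanged, and this exchange reverses the shape velocity.

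An out-and-back stroke of amplitude $\epsilon$ thus has length $2\epsilon+o(\epsilon)$, centroid displacement $2\epsilon U+o(\epsilon)$ and rotation $o(\epsilon)$. Repeat it $\lfloor T/\epsilon\rfloor$ times and append a turn that cancels the rotation. This is again a reciprocal translation gait. Its efficiency approaches $U$ as $\epsilon\to0$ and then $T\to\infty$. ∎

*Proof of Theorem 5.* For a symmetric law $f$ is odd. The reversal of a balanced motion is then balanced, so reciprocal gaits have no net motion.

For an asymmetric law, the bounds $\kappa/(1+\lambda)$ follow from Lemmas 1, 4 and 8. For the constant $1/5$, put $\Delta=\max_\phi|h(\phi+\pi)-h(\phi)|$. Recall that $\kappa\le R$, and note that
$$\lambda=\max_\phi\frac{h(\phi+\pi)}{h(\phi)}\le1+\frac\Delta r.$$

*Case 1: $\Delta\ge0.3R$.* By (11), some shuffle has speed at least $\Delta/\sqrt2>R/5$. Apply Lemma 8.

*Case 2: $\Delta<0.3R$ and $r\ge0.1R$.* Here $\lambda\le4$, so $\kappa/(1+\lambda)\ge\kappa/5$.

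*Case 3: $\Delta<0.3R$ and $r<0.1R$.* Use the two-state pattern with $h_1=R$ and $h_2=r$. By (11), $U>0.69R$. To estimate $\Lambda$, work with the states before scaling and rotation, and define
$$\Phi(d)^2=\min_{u_1-u_2=d}\bigl[F(\bar\tau_1u_1)^2+F(\bar\tau_2u_2)^2\bigr].$$
Since the pattern is force-balanced, $\Lambda=\Phi(v_2-v_1)/\Phi(v_1-v_2)$. The convex set $\{\Phi\le1\}$ has support function
$$H(\psi)=\sqrt{h(\phi_1+\psi)^2+h(\phi_2+\psi)^2}.$$
Hence $\Lambda\le\max_\psi H(\psi+\pi)/H(\psi)\le1+\sqrt2\,\Delta/\min H$.

The unit ball of $F$ contains $Re^{i\phi_1}$, so $h(\phi)+\Delta\ge R|\cos(\phi-\phi_1)|$ for every $\phi$. At $\phi_2$ this gives $|\cos(\phi_2-\phi_1)|\le0.4$. Therefore
$$H(\psi)+\sqrt2\,\Delta\ge R\sqrt{\cos^2\psi+\cos^2(\psi+\phi_2-\phi_1)}\ge R\sqrt{0.6}.$$
It follows that $\min H>0.35R$ and $\Lambda<2.25$. Lemma 8 now gives $\kappa_{\rm rec}\ge0.69R/3.25>\kappa/5$. ∎
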